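# A mean–variance step-size criterion for the simultaneous iterative algorithm for general split equality variational inclusion and optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the simultaneous viscosity algorithm of Chang, Wang, Tang and Wang for the general split equality variational inclusion problem in Hilbert spaces. Their theorem requires every step size to be smaller than $2/\|G\|^2$, where $G(x,y)=Ax-By$. We allow prescribed steps that vary with both the iteration and the operator, and that may be unbounded. We assume that their weighted means stay away from zero, their second moments are bounded, every operator keeps a share of the weight, and the relaxation parameters are nonsummable and stay away from 2.

To each such schedule we attach a number $L^*$, the positivity threshold of a tridiagonal quadratic form built from the relaxation parameters and the means and variances of the steps. For consistent problems, with viscosity coefficients that are nonsummable and asymptotically negligible relative to the relaxation parameters, we prove strong convergence whenever $\|G\|^2<L^*$. If the squared steps are uniformly integrable, then $L^*$ is sharp in two senses. Above $L^*$, the given schedule can diverge for firmly quasi-nonexpansive mappings, which the convergence theorem also covers. Moreover, a schedule with the same step distributions can diverge for resolvents. We compute $L^*$ for schedules with constant relaxation, mean and variance, and we find the optimal bound for steps varying freely in a positive interval with relaxation at most 1.

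**Keywords:** general split equality variational inclusion problem; general split equality optimization problem; viscosity approximation; long step sizes; strong convergence

## 1 Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces. Given closed convex sets $C$ and $Q$ and a bounded linear operator $A$, the *split feasibility problem* of Censor and Elfving [1] asks for a point of $C$ whose image under $A$ lies in $Q$. The standard method for it is Byrne's CQ algorithm [2], with step size in $(0,2/\|A\|^2)$. Moudafi [3] and Moudafi and Al-Shemas [4] considered the *split equality feasibility problem*

$$\text{find } x\in C,\ y\in Q \text{ with } Ax=By, \tag{1.1}$$

where $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. They proved weak convergence of their methods, and Moudafi asked about strong convergence. Strongly convergent methods for countably many sets were given by Eslamian and Latif [5] and Chen *et al.* [6]. Chang *et al.* [7] introduced the first two problems below. The index $i$ runs over a nonempty finite or countable set $\mathcal I$.

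**(I) General split equality variational inclusion problem (GSEVIP).** Given maximal monotone operators $U_i$ on $H_1$ and $K_i$ on $H_2$, find $(x,y)$ such that $Ax=By$ and $0\in U_ix$, $0\in K_iy$ for all $i$.

**(II) General split equality optimization problem (GSEOP).** Given proper lower semicontinuous convex functions $h_i$ on $H_1$ and $g_i$ on $H_2$, find $(x,y)$ such that $Ax=By$, $x$ minimizes every $h_i$, and $y$ minimizes every $g_i$.

**(III) General split equality fixed point problem (GSEFPP).** Given firmly quasi-nonexpansive mappings $S_i$ on $H_1$ and $T_i$ on $H_2$, with $I-S_i$ and $I-T_i$ demiclosed at zero, find $(x,y)$ such that $Ax=By$ and $S_ix=x$, $T_iy=y$ for all $i$.

Problem (II) is a case of (I). Problem (I) is the case $S_i=(I+\mu_iU_i)^{-1}$, $T_i=(I+\mu_iK_i)^{-1}$ of (III), with any $\mu_i>0$. On $H=H_1\times H_2$ put $G(x,y)=Ax-By$ and $J_i(x,y)=(S_ix,T_iy)$. The algorithm of [7] is

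$$w_{n+1}=\alpha_nw_n+\beta_nf(w_n)+\sum_i\gamma_{n,i}J_i\bigl(w_n-\lambda_{n,i}G^*Gw_n\bigr),\qquad n\ge0, \tag{1.2}$$

where $f$ is a contraction. Theorem 3.3 of [7] asserts strong convergence for (GSEVIP) when the coefficients form a convex combination, $\beta_n\to0$, $\sum\beta_n=\infty$, $\liminf_n\alpha_n\gamma_{n,i}>0$, and

$$0<\lambda_{n,i}<2/L,\qquad L=\|G\|^2. \tag{1.3}$$

A lower bound on the steps has to be added to this statement; see Remark 3.3.

Later work on split equality problems, such as [8, 9], avoids knowledge of $L$ by computing the steps from the iterates. For prescribed steps, the best ranges known to us come from the theory of a single forward–backward mapping with step $\lambda$ and relaxation $\theta$. Latafat and Patrinos [10] and Giselsson [11] allow $\lambda L<4-2\theta$ for monotone inclusions. Condat *et al.* [12] allow every $\theta<2$ when the forward operator is linear and self-adjoint and $\lambda L\le1$. For the minimization of one composite convex function, Salzo [13] allows $\sup\theta_n\lambda_n<2/L$ with $\theta_n\le 1$, and Bok and Altschuler [14] analyze special schedules with long steps. These last two results use the values of the objective function, and they do not cover general monotone operators or the averages in (1.2).

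We ask what should replace (1.3) for a general array of weights and steps. For nonnegative $\gamma_{n,i}$ and $\lambda_{n,i}$, put

$$\theta_n=\sum_i\gamma_{n,i},\qquad p_{n,i}=\frac{\gamma_{n,i}}{\theta_n},\qquad m_n=\sum_ip_{n,i}\lambda_{n,i},\qquad v_n=\sum_ip_{n,i}(\lambda_{n,i}-m_n)^2 .$$

Thus $\theta_n$ is the relaxation, and $m_n$ and $v_n$ are the mean and variance of the steps in row $n$. We call $(\gamma_{n,i},\lambda_{n,i})$ a *schedule* if

- (S1) $\theta_n>0$, $\bar\theta:=\sup_n\theta_n<2$ and $\sum_n\theta_n=\infty$;
- (S2) $\liminf_np_{n,i}>0$ for each $i$;
- (S3) $\inf_nm_n>0$ and $\sup_n(m_n+v_n)<\infty$.

For the converse theorem only, we also use the following condition, which holds in particular for bounded steps:

- (S4) $\lim_{r\to\infty}\sup_n\sum_{i:\lambda_{n,i}>r}p_{n,i}\lambda_{n,i}^2=0$.

**Definition 1.1** For $s\ge0$ and $u,d\in\mathbb R$ let

$$F_n(s;u,d)=(2-\theta_n)d^2+2sm_nud+\bigl(2sm_n-\tfrac12s^2v_n\bigr)u^2 .$$

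Let $\mathcal D_N$ be the space of finitely supported real sequences with $u_n=0$ for $n\le N$. For such a sequence put

$$u_n'=\frac{u_{n+1}-u_n}{\theta_n},\qquad \mathcal E_s(u)=\sum_n\theta_nF_n(s;u_n,u_n').$$

We call $s$ *admissible* if $\mathcal E_s\ge0$ on $\mathcal D_N$ for some $N$. The *critical value* $L^*\in[0,\infty]$ of the schedule is the supremum of the admissible numbers.

Theorem 3.2 shows that, when $\beta_n/\theta_n\to0$ and $\sum\beta_n=\infty$, algorithm (1.2) converges strongly for every consistent instance of (I)–(III) with

$$\|G\|^2<L^*. \tag{1.4}$$

Theorem 3.6 shows that, under (S4), $L^*$ cannot be replaced by a larger number. For (GSEFPP) this holds for each individual schedule. For (GSEVIP) and (GSEOP) it holds after the weight of each step is redistributed among the operators. Hence $L^*$ is the best bound that depends only on the distribution of the steps in each row. We do not settle the case $\|G\|^2=L^*$ in general. For resolvents with one prescribed assignment of weights to operators, the true threshold may exceed $L^*$.

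Section 4 makes (1.4) explicit. If $\theta_n,m_n,v_n$ have constant values $\theta,m,v$, it reads

$$vL<4m\qquad\text{and}\qquad \theta^2vL^2<4(2-\theta)(2-\theta mL). \tag{1.5}$$

The individual steps may then be unbounded. The first inequality is an obstruction caused by unequal steps, and no amount of under-relaxation removes it. We also find the optimal bound for steps varying freely in an interval. For example, if $\theta_n\le1/4$ and $b/4\le\lambda_{n,i}\le b$, it is $bL<7$. Here (1.3) gives $bL<2$, and the range of [10, 11] gives $bL<7/2$.

Several of our tools are classical. Passing from a nonnegative quadratic functional to a one-step inequality is the storage function construction of Willems [15], or the Riccati technique of discrete oscillation theory [16]. Quadratic inequalities of this kind are used to analyze algorithms in [17]. Metrics adapted to a linear forward operator appear in [12, 18]. The last part of the convergence proof follows the usual viscosity arguments [19, 20]. Our contribution is the criterion (1.4) for general schedules, its converse, and the resulting bounds for unequal and varying steps.

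## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. In proofs, $c$ and $C$ denote positive constants that may change from line to line.

A mapping $T$ with $\operatorname{Fix}T\neq\emptyset$ is *firmly quasi-nonexpansive* if

$$\langle x-Tx,\,Tx-z\rangle\ge0\qquad\text{for all } x \text{ and all } z\in\operatorname{Fix}T. \tag{2.1}$$

In that case $\|Tx-z\|\le\|x-z\|$, and $\operatorname{Fix}T$ is closed and convex. The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. The resolvent of a maximal monotone operator with a zero has both properties, and its fixed points are the zeros of the operator. The metric projection onto a nonempty closed convex set $\Omega$ satisfies $\langle x-P_\Omega x,z-P_\Omega x\rangle\le0$ for $z\in\Omega$. See [21] for these facts.

**Lemma 2.1** [20] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-b_n)a_n+b_n\delta_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

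**Lemma 2.2** *Let $M$ be a bounded self-adjoint operator with spectrum in $[0,L]$. Let $a_1,a_2,a_3$ be real polynomials such that $a_1(s)u^2+2a_2(s)ud+a_3(s)d^2\ge0$ for $s\in[0,L]$ and $u,d\in\mathbb R$. Then, for all vectors $e$ and $d$,*

$$\langle a_1(M)e,e\rangle+2\langle a_2(M)e,d\rangle+\langle a_3(M)d,d\rangle\ge0 .$$

*Proof* The positive semidefinite square root of the $2\times2$ coefficient matrix is continuous in $s$. By the continuous functional calculus, the corresponding operator matrix is the square of a self-adjoint operator. □

Now fix a schedule. Direct expansion gives the identities

$$\theta_nF_n(s;u,d)+(u+\theta_nd)^2-u^2=\theta_n\bigl[2(u+d)(d+sm_nu)-\tfrac12s^2v_nu^2\bigr] \tag{2.2}$$

and, for $t>0$,

$$F_n(s;u,d)=\frac stF_n(t;u,d)+\Bigl(1-\frac st\Bigr)(2-\theta_n)d^2+\frac{s(t-s)}2v_nu^2. \tag{2.3}$$

We shall use the notation

$$\tau_n=\sum_{j<n}\theta_j,\qquad \|u\|_*^2=\sum_n\theta_n\bigl(u_n^2+(u_n')^2\bigr).$$

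**Lemma 2.3** *If $0<s<t$, there are $\rho\in(0,1)$ and $c>0$ such that*

$$F_n(s;u,d)\ge\rho F_n(t;u,d)+c(u^2+d^2)\qquad\text{for all } n,u,d.$$

*Proof* Choose $\varepsilon>0$ with $\varepsilon t^2\le s(t-s)$ and $\varepsilon t\sup_nm_n\le\frac12(1-s/t)(2-\bar\theta)$. Then $\rho=s/t-\varepsilon$ lies in $(0,1)$. Since $2ud+2u^2\ge u^2-d^2$, we have

$$F_n(t;u,d)\ge tm_n(u^2-d^2)-\tfrac12t^2v_nu^2.$$

Together with (2.3), this yields

$$F_n(s;u,d)-\rho F_n(t;u,d)\ge\varepsilon tm_nu^2+\tfrac12(1-s/t)(2-\bar\theta)d^2 .$$

Now use $\inf_nm_n>0$. □

**Lemma 2.4** *If $t$ is admissible, there are $n_0$ and a bounded sequence $\sigma_n\ge-1$ such that*

$$\theta_nF_n(t;u,d)\ge\sigma_{n+1}(u+\theta_nd)^2-\sigma_nu^2\qquad(n\ge n_0,\ u,d\in\mathbb R). \tag{2.4}$$

*Proof* Let $\mathcal E_t\ge0$ on $\mathcal D_N$, and choose $n_0$ with $\tau_{n_0}\ge\tau_N+1$. For $n\ge n_0$ define

$$\sigma_n=\inf\Bigl\{\sum_{j=N}^{n-1}\theta_jF_j(t;u_j,u_j'):\ u_N=0,\ u_n=1\Bigr\}.$$

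Consider the tent $\hat u_j=\max\{0,1-|\tau_j-\tau_n|\}$. It lies in $\mathcal D_N$ and satisfies $|\hat u_j|,|\hat u_j'|\le1$. The $j$th term of $\mathcal E_t(\hat u)$ vanishes unless $[\tau_j,\tau_{j+1}]\subset[\tau_n-3,\tau_n+3]$. Hence

$$\sum_j\theta_j|F_j(t;\hat u_j,\hat u_j')|\le C,$$

with $C$ independent of $n$. The left half of the tent competes in the infimum, so $\sigma_n\le C$. Any competitor, continued by the right half of the tent, gives an element of $\mathcal D_N$. Therefore $\sigma_n\ge-C$.

Suppose that $u\ne0$ and $u+\theta_nd\ne0$. Multiply a competitor for $\sigma_n$ by $u$, and append the value $u+\theta_nd$. By homogeneity, taking the infimum gives (2.4). The other cases follow by continuity.

Finally, take $u=1$ and $d=-1$ in (2.2) and (2.4). This gives $1+\sigma_n\ge(1-\theta_n)^2(1+\sigma_{n+1})$, and so

$$1+\sigma_n\ge(1+\sigma_l)\prod_{j=n}^{l-1}(1-\theta_j)^2\qquad(l>n).$$

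Since $(1-\theta_j)^2\le1-(2-\bar\theta)\theta_j$, the right side tends to $0$ as $l\to\infty$. Thus $\sigma_n\ge-1$. □

## 3 General split equality variational inclusion problem: strong convergence and sharpness

The standing assumptions of this section are as follows.

1. The data are those of (GSEVIP) or, more generally, of (GSEFPP), and the solution set $\Omega\subset H$ is nonempty.
2. The mapping $f:H\to H$ is a contraction with constant $k\in[0,1)$.
3. The array $(\gamma_{n,i},\lambda_{n,i})$ satisfies (S1)–(S3) and has critical value $L^*$.

Put $M=G^*G$. Each $J_i$ satisfies (2.1), and $I-J_i$ is demiclosed at zero. The set $\Omega=\ker G\cap\bigcap_i\operatorname{Fix}J_i$ is closed and convex, so the contraction $P_\Omega f$ has a unique fixed point $w^*$.

With long steps, an iteration can increase the distance to a solution. The next lemma supplies a sequence of equivalent norms in which this distance decreases.

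**Lemma 3.1** *Suppose that $\|G\|^2<L^*$. There are $n_0$, $c>0$ and a bounded real sequence $\{\kappa_n\}$ such that the forms*

$$V_n(e)=\|e\|^2+\kappa_n\|Ge\|^2$$

*have the following properties for $n\ge n_0$. First, $V_n(e)\ge c\|e\|^2$. Second, let $w\in H$ and $z\in\Omega$, and put*

$$e=w-z,\qquad r_i=J_i(w-\lambda_{n,i}Mw)-w,\qquad d=\sum_ip_{n,i}r_i.$$

*Then*

$$V_{n+1}(e+\theta_nd)\le V_n(e)-c\,\theta_n\Bigl(\|Ge\|^2+\sum_ip_{n,i}\|r_i\|^2\Bigr). \tag{3.1}$$

*Proof* Choose $\|G\|^2<L<t$ with $t$ admissible. Let $\rho$ be given by Lemma 2.3 for the pair $L<t$, and let $\sigma_n$ be given by Lemma 2.4. Put $\kappa_n=\rho\sigma_n/L$. Since $\sigma_n\ge-1$, we have $V_n(e)\ge(1-\rho)\|e\|^2$.

For $s\in[0,L]$ and real $u,d$, identity (2.3) and Lemma 2.3 give

$$F_n(s;u,d)\ge\frac sLF_n(L;u,d)+\Bigl(1-\frac sL\Bigr)(2-\bar\theta)d^2\ge\frac{\rho s}LF_n(t;u,d)+c_1(su^2+d^2),$$

where $c_1>0$ does not depend on $s$ or $n$. By (2.4),

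$$\theta_nF_n(s;u,d)\ge\kappa_{n+1}s(u+\theta_nd)^2-\kappa_nsu^2+c_1\theta_n(su^2+d^2).$$

Lemma 2.2 now shows that, for all vectors $e$ and $d$,

$$\theta_n\Phi\ge\kappa_{n+1}\|G(e+\theta_nd)\|^2-\kappa_n\|Ge\|^2+c_1\theta_n\bigl(\|Ge\|^2+\|d\|^2\bigr), \tag{3.2}$$

where

$$\Phi=(2-\theta_n)\|d\|^2+2m_n\langle Me,d\rangle+2m_n\|Ge\|^2-\tfrac12v_n\|Me\|^2 .$$

Let $e,r_i,d$ be as in the statement. We have $Mw=Me$ and $\|r_i\|\le(2+\lambda_{n,i}L)\|e\|$, so all series below converge absolutely by (S3). Inequality (2.1) says that

$$\langle r_i+\lambda_{n,i}Me,\ e+r_i\rangle\le0 .$$

Put $\xi_i=r_i-d+\frac12(\lambda_{n,i}-m_n)Me$. Averaging with the weights $p_{n,i}$ and completing the square, we obtain

$$\langle d+m_nMe,\ e+d\rangle+\sum_ip_{n,i}\|\xi_i\|^2-\tfrac14v_n\|Me\|^2\le0 .$$

Expanding as in (2.2), we deduce that

$$\theta_n\Phi+\|e+\theta_nd\|^2-\|e\|^2\le-2\theta_n\sum_ip_{n,i}\|\xi_i\|^2 .$$

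In combination with (3.2), this gives

$$V_{n+1}(e+\theta_nd)\le V_n(e)-\theta_n\Bigl(c_1\|Ge\|^2+c_1\|d\|^2+2\sum_ip_{n,i}\|\xi_i\|^2\Bigr).$$

Finally,

$$\sum_ip_{n,i}\|r_i\|^2\le3\Bigl(\|d\|^2+\sum_ip_{n,i}\|\xi_i\|^2+\tfrac14v_nL\|Ge\|^2\Bigr).$$

Since $\{v_n\}$ is bounded, (3.1) follows. □

**Theorem 3.2** *Under the standing assumptions, let $\{w_n\}$ be generated by (1.2) from any $w_0\in H$. Suppose that*

(i) *$\alpha_n+\beta_n+\theta_n=1$ for all $n$, where $\alpha_n$ may be negative;*

(ii) *$\beta_n\ge0$, $\beta_n/\theta_n\to0$ and $\sum_n\beta_n=\infty$;*

(iii) *$\|G\|^2<L^*$.*

*Then $\{w_n\}$ converges strongly to the solution $w^*=P_\Omega f(w^*)$.*

*Proof* (I) *A recursive inequality.* Put

$$e_n=w_n-w^*,\qquad q_n=f(w_n)-w_n,\qquad q=f(w^*)-w^*.$$

Let $r_{n,i}$ and $d_n$ be the vectors of Lemma 3.1 for $w=w_n$ and $z=w^*$. For $n\ge n_0$ set

$$a_n=V_n(e_n),\qquad\Delta_n=\|Ge_n\|^2+\sum_ip_{n,i}\|r_{n,i}\|^2,\qquad\varepsilon_n=\frac{\beta_n}{\theta_n}+\frac1{n+1}.$$

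Then $\varepsilon_n\to0$, $\theta_n\ge\beta_n/\varepsilon_n$ and $\beta_n\le2\varepsilon_n$.

By (i), $e_{n+1}=\hat e_n+\beta_nq_n$, where $\hat e_n=e_n+\theta_nd_n$. Therefore

$$a_{n+1}=V_{n+1}(\hat e_n)+2\beta_n\langle(I+\kappa_{n+1}M)\hat e_n,q_n\rangle+\beta_n^2V_{n+1}(q_n).$$

Both $\|d_n\|$ and $\|Ge_n\|$ are at most $\sqrt{\Delta_n}$, so $\|(I+\kappa_{n+1}M)\hat e_n-e_n\|\le C\sqrt{\Delta_n}$. From (3.1) and Young's inequality we get

$$\begin{aligned}a_{n+1}&\le a_n+\beta_n\Bigl[2\langle e_n,q_n\rangle-\frac{c\Delta_n}{\varepsilon_n}+C\sqrt{\Delta_n}\,\|q_n\|+C\varepsilon_n\|q_n\|^2\Bigr]\\&\le a_n+\beta_n\Bigl[2\langle e_n,q_n\rangle-\frac{c\Delta_n}{2\varepsilon_n}+C\varepsilon_n\|q_n\|^2\Bigr].\end{aligned}$$

Since $f$ is a contraction,

$$\langle e_n,q_n\rangle\le-(1-k)\|e_n\|^2+\langle e_n,q\rangle,\qquad\|q_n\|\le2\|e_n\|+\|q\| .$$

Also $a_n\le C\|e_n\|^2$. Hence there is $\eta>0$ such that, for all large $n$, we have $\eta\beta_n\le1$ and

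$$a_{n+1}\le(1-\eta\beta_n)a_n+\beta_n\delta_n,\qquad\delta_n=2\langle e_n,q\rangle+C\varepsilon_n-\frac{c\Delta_n}{2\varepsilon_n}. \tag{3.3}$$

(II) *Boundedness.* Since $a_n\ge c\|e_n\|^2$, we have $\delta_n\le\frac\eta2a_n+C$. Then (3.3) gives $a_{n+1}\le\max\{a_n,2C/\eta\}$ for large $n$. Thus $\{w_n\}$ is bounded.

(III) *Convergence.* We claim that $\limsup\delta_n\le0$. Otherwise there are $\delta>0$ and a subsequence along which $\delta_n\ge\delta$ and $w_n\rightharpoonup\bar w$. All limits in this paragraph are taken along that subsequence. By (II) and the definition of $\delta_n$, we have $\Delta_n\le C\varepsilon_n\to0$. Hence $Gw_n\to0$ and $G\bar w=0$. Fix $i$. By (S2), $r_{n,i}\to0$, and $\lambda_{n,i}\le m_n/p_{n,i}$ is eventually bounded. The points $\zeta_n=w_n-\lambda_{n,i}Mw_n$ therefore satisfy $\zeta_n\rightharpoonup\bar w$ and $J_i\zeta_n-\zeta_n\to0$. Demiclosedness gives $J_i\bar w=\bar w$. So $\bar w\in\Omega$, and

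$$\delta\le2\langle\bar w-w^*,f(w^*)-w^*\rangle\le0,$$

a contradiction.

Lemma 2.1 applied to (3.3) now gives $a_n\to0$, and so $w_n\to w^*$. □

**Remark 3.3** Theorem 3.3 of [7] needs some lower bound on the steps. Its proof assumes that a subsequence of $\{\lambda_{n,i}\}_n$ has a positive limit. To see the need, take

$$H_1=H_2=H_3=\mathbb R,\qquad A=B=I,\qquad U_i=K_i=0,\qquad f\equiv w_0=(1,-1).$$

Let the coefficients be as in [7], with $0<\beta_n\le1/2$, and let $\lambda_{n,i}=\beta_n^2$. Then $w_n=t_n(1,-1)$, where $t_n\in[0,1]$ and

$$1-t_{n+1}=(1-\beta_n)(1-t_n)+2\theta_n\beta_n^2t_n.$$

By Lemma 2.1, $w_n\to(1,-1)\notin\Omega$.

Once $\liminf m_n>0$ is added, that theorem is a special case of Theorem 3.2. Indeed, after finitely many rows are discarded, its hypotheses give (S1)–(S3), (i) and (ii), with $\bar\theta<1$. Corollary 4.4 below, with $a=0$ and $b=2/\|G\|^2$, then gives $L^*\ge(2-\bar\theta)\|G\|^2>\|G\|^2$.

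We turn to the converse. The idea is to turn a sequence on which $\mathcal E_L$ is negative into an excursion of the algorithm that leaves $\ker G$ and returns to it farther from the origin.

**Lemma 3.4** *Let $L>L^*$. There are $c,C>0$ such that every $\mathcal D_N$ contains a sequence $u$ with*

$$\|u\|_*=1,\qquad\mathcal E_L(u)\le-c,\qquad\sup_n(|u_n|+|u_n'|)\le C .$$

*Proof* Fix $s\in(L^*,L)$. All constants below are independent of $N$. Since $s$ is not admissible, there is $N'$ with $\tau_{N'}\ge\tau_N+1$ such that $\mathcal E_s$ takes a negative value on the sequences supported in $N<n<N'$. Among the nonzero sequences with this support, let $u$ minimize $\mathcal E_s(u)/\sum\theta_nu_n^2$, and normalize it by $\|u\|_*=1$. Denote the minimum by $\nu<0$. Completing the square in $d$ shows that $F_n(s;u,d)\ge-Cu^2$, so $|\nu|\le C$. Lemma 2.3 gives $\mathcal E_L(u)\le-c$.

Put $\pi_n=2(2-\theta_n)u_n'+2sm_nu_n$. Stationarity with respect to $u_n$, for $N<n<N'$, reads

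$$\pi_n-\pi_{n-1}=\theta_n\bigl[2sm_nu_n'+(4sm_n-s^2v_n-2\nu)u_n\bigr].$$

Thus $|\pi_n-\pi_{n-1}|\le C\theta_n(|u_n|+|u_n'|)$. Moreover $|u_{n+1}-u_n|=\theta_n|u_n'|$ and $\sum\theta_n(u_n^2+\pi_n^2)\le C$.

Every index in $[N,N')$ belongs to a block of consecutive indices of $[N,N')$ whose weights $\theta_j$ have sum in $[1,3]$. At some index of the block, $u_j^2+\pi_j^2\le C$. By the Cauchy–Schwarz inequality, the variations of $u$ and $\pi$ over the block are at most $C$. Hence $u_n$ and $\pi_n$ are uniformly bounded, and so is $u_n'$, because $2-\theta_n\ge2-\bar\theta$. Outside $[N,N')$, both $u_n$ and $u_n'$ vanish. □

**Lemma 3.5** *Assume (S4), let $L>L^*$, and let $D=\operatorname{diag}(0,L)$ act on $\mathbb R^2$. There is $\varepsilon\in(0,1)$ with the following property. For every $N$ and every $\bar R>1$ there are $N'>N$ and orthogonal projections $P_{n,i}$ of $\mathbb R^2$, for $N\le n<N'$, such that the recursion*

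$$z_{n+1}=(1-\theta_n)z_n+\sum_i\gamma_{n,i}\bigl(\varepsilon I+(1-\varepsilon)P_{n,i}\bigr)(z_n-\lambda_{n,i}Dz_n) \tag{3.4}$$

*takes $z_N=(1,0)$ to $z_{N'}=(R,0)$ with $R\ge\bar R$. Along the way, the first coordinate is at least $1/2$.*

*Proof* Take $u\in\mathcal D_N$ from Lemma 3.4, and take $N'$ beyond its support. For $0\le\varepsilon\le1/2$ put

$$b_{n,i}=(1-\lambda_{n,i}L)u_n,\qquad\eta_n=\frac{2(u_n+u_n')-(1+\varepsilon)(1-m_nL)u_n}{1-\varepsilon},\qquad\chi_{n,i}=b_{n,i}^2-\eta_n^2 .$$

For $\varepsilon=0$ we have

$$\sum_ip_{n,i}\chi_{n,i}=L^2v_nu_n^2-4(u_n+u_n')(u_n'+Lm_nu_n).$$

Summing (2.2) over $n$ then gives $\sum_{n,i}\gamma_{n,i}\chi_{n,i}=-2\mathcal E_L(u)\ge2c$. Passing from $0$ to $\varepsilon$ changes $\eta_n^2$ by at most $C\varepsilon(u_n^2+(u_n')^2)$. We can therefore fix $\varepsilon\in(0,1/2]$, independently of $N$, so that

$$\sum_{n,i}\gamma_{n,i}\chi_{n,i}\ge c,\qquad\sum_{n,i}\gamma_{n,i}|\chi_{n,i}|\le C_1,\qquad\chi_{n,i}\ge-C_1, \tag{3.5}$$

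with $c$ and $C_1$ independent of $N$. Moreover $\chi_{n,i}\le(1+\lambda_{n,i}L)^2u_n^2$, $|u_n|\le C$ and $\sum\theta_nu_n^2\le1$. So (S4) implies

$$\sum_{\chi_{n,i}>r}\gamma_{n,i}\chi_{n,i}\to0\quad\text{as } r\to\infty,\ \text{uniformly in } N. \tag{3.6}$$

Let $\delta>0$ satisfy $C_1\delta^2\le1/4$. We construct a trajectory $z_n=(R_n,\delta u_n)$ with $R_N=1$. Suppose it has been constructed up to $n$, with all first coordinates at least $1/2$. The vectors

$$z_n-\lambda_{n,i}Dz_n=(R_n,\delta b_{n,i})\qquad\text{and}\qquad\Bigl(\sqrt{R_n^2+\delta^2\chi_{n,i}},\ \delta\eta_n\Bigr)$$

have the same length. Let $P_{n,i}$ be the projection onto the line spanned by their midpoint. It maps the first vector to that midpoint. The second coordinate of $z_{n+1}$ is then

$$\delta\Bigl[(1-\theta_n)u_n+\theta_n\Bigl(\frac{1+\varepsilon}2(1-m_nL)u_n+\frac{1-\varepsilon}2\eta_n\Bigr)\Bigr]=\delta u_{n+1},$$

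and the first coordinate is

$$R_{n+1}=R_n+\frac{(1-\varepsilon)\delta^2}2\sum_i\frac{\gamma_{n,i}\chi_{n,i}}{R_n+\sqrt{R_n^2+\delta^2\chi_{n,i}}}. \tag{3.7}$$

Summing (3.7) from $N$ to $n$ and using (3.5), we get $|R_{n+1}-1|\le C_1\delta^2\le1/4$. So the construction continues up to $z_{N'}=(R_{N'},0)$.

The denominators in (3.7) are at least $1/2$. For fixed $r$, they tend to $2$ as $\delta\to0$, uniformly in $N$ and over all terms with $\chi_{n,i}\le r$. By (3.5) and (3.6),

$$\frac{R_{N'}-1}{\delta^2}-\frac{1-\varepsilon}4\sum_{n,i}\gamma_{n,i}\chi_{n,i}\to0\quad\text{as }\delta\to0,\ \text{uniformly in } N.$$

Hence there is one $\delta>0$ for which $R_{N'}\ge1+c\delta^2/16$ for every $N$. Since (3.4) is linear, finitely many consecutive excursions of this kind give any required amplification. □

Call two schedules, possibly with different index sets, *equivalent* if for every $n$ and every $\lambda\ge0$ they have the same total weight $\sum_{i:\lambda_{n,i}=\lambda}\gamma_{n,i}$. Equivalent schedules have the same $\theta_n,m_n,v_n$, and hence the same $L^*$.

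**Theorem 3.6** *Let a schedule satisfy (S1)–(S4), and let $L^*<L<\infty$. In each of the two settings below there are a problem with $\|G\|^2=L$ and $0\in\Omega$, coefficients satisfying (i) and (ii) of Theorem 3.2, and a starting point, such that the sequence (1.2) with $f=0$ is unbounded.*

(a) *The problem is a (GSEFPP) with continuous mappings on $H_1=H_2=\mathbb R^3$, and the schedule is the given one.*

(b) *The problem is a (GSEVIP) with countably many normal cones of closed subspaces of $H_1=H_2=\ell^2$. The schedule is equivalent to the given one and uses the same step values in each row.*

*If $\bar\theta<1$, one can also arrange that $\inf_n\alpha_n>0$.*

*Proof* (I) *Stages.* Fix $b\in(0,1/4]$, with $2b<1-\bar\theta$ if $\bar\theta<1$. Let $\varepsilon$ be given by Lemma 3.5. Put $\beta_0=0$, $P_{0,i}=I$ and $N_1=1$. Stage $l\ge1$ is an interval $[N_l,N_{l+1})$, constructed in two parts. Let

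$$c_l=2^{-l}\prod_{n<N_l}(1-\beta_n).$$

On the first part $[N_l,N_l')$, take $\beta_n=0$ and use the projections of Lemma 3.5 with $\bar R=8l/c_l$. On the second part $[N_l',N_{l+1})$, take $P_{n,i}=I$ and $\beta_n=b\theta_n/l$. End the stage as soon as the product of the factors $1-\beta_n$ over the second part is at most $1/2$. This happens because $\sum\theta_n=\infty$, and the product is then at least $1/4$ because $\beta_n<1/2$.

We have $\beta_n/\theta_n\to0$ and $\prod(1-\beta_n)=0$, so (ii) holds. Define $\alpha_n$ by (i). If $\bar\theta<1$, then $\alpha_n\ge1-\bar\theta-2b>0$.

In both examples we shall take $B=A$, $\|A\|^2=L/2$, $T_iy=-S_i(-y)$ and $y_0=-x_0$. Then $\|G\|^2=L$ and $w_n=(x_n,-x_n)$, where

$$x_{n+1}=\alpha_nx_n+\sum_i\gamma_{n,i}S_i(x_n-2\lambda_{n,i}A^*Ax_n). \tag{3.8}$$

(II) *Proof of (a).* Put $W_{n,i}=\varepsilon I+(1-\varepsilon)P_{n,i}$. Starting from $z_0=(1,0)$ and $t_0=1$, define

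$$z_{n+1}=\alpha_nz_n+\sum_i\gamma_{n,i}W_{n,i}(z_n-\lambda_{n,i}Dz_n),\qquad t_{n+1}=(1-\beta_n-\theta_n/4)t_n .$$

Over each stage, the first coordinate of $z_n$ is multiplied by at least $2$, and it never falls below half its value at the start of the stage. So it tends to infinity. The sequence $\{t_n\}$ is positive and strictly decreasing.

For fixed $i$, the points $(z_n-\lambda_{n,i}Dz_n,t_n)\in\mathbb R^3$ are therefore distinct, lie in the open upper half-space, and tend to infinity. Choose pairwise disjoint closed balls of radius at most $1$, centered at these points and contained in that half-space. This family of balls is locally finite. Let $\psi_{n,i}:\mathbb R^3\to[0,1]$ be continuous, supported in the $n$th ball, and equal to $1$ at its center. Define

$$S_ix=\sum_n\psi_{n,i}(x)\bigl(W_{n,i}\oplus\tfrac34\bigr)x .$$

This mapping is continuous, so $I-S_i$ is demiclosed at zero. It vanishes outside the balls and strictly decreases the third coordinate inside them. Thus $\operatorname{Fix}S_i=\{0\}$. At each $x$, the value $S_ix$ is the image of $x$ under a symmetric matrix with spectrum in $[0,1]$, so (2.1) holds. The mapping $T_i$ has the same properties.

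Let $Ax$ be $\sqrt{L/2}$ times the second coordinate of $x$. Then $2A^*A=D\oplus0$, and the unbounded sequence $x_n=(z_n,t_n)$ satisfies (3.8).

(III) *Proof of (b).* Write $H_1=\bigoplus_{l\ge1}E_l$ with $E_l=\mathbb R^2$. Let $Ax\in\ell^2$ be $\sqrt{L/2}$ times the sequence of second coordinates of $x$. Then $2A^*A$ acts as $D$ on each $E_l$.

The new indices are the pairs $(j,i)$ with $j\ge0$ and $i\in\mathcal I$. Put $S_{(0,i)}=I$. If $j$ belongs to stage $l$, let $S_{(j,i)}$ act as $P_{j,i}$ on $E_l$ and as the identity on the other planes. Each of these mappings is the orthogonal projection onto a closed subspace, and hence the resolvent of its normal cone.

In row $n$, give the index $(j,i)$ the step $\lambda_{n,i}$ and the weight $\omega_{n,j}\gamma_{n,i}$. Here $\omega_{0,0}=1$, and for $n$ in stage $l$,

$$\omega_{n,n}=1-\varepsilon,\qquad\omega_{n,j}=\frac{\varepsilon\,2^{-j-1}}{1-2^{-N_l}}\quad(0\le j<N_l).$$

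All other $\omega_{n,j}$ are zero. Since $\sum_j\omega_{n,j}=1$ and $\liminf_n\omega_{n,j}>0$ for each $j$, this is a schedule equivalent to the given one.

Let $x_0$ have component $(2^{-l},0)$ in $E_l$. Before time $N_l$, every mapping with positive weight acts as the identity on $E_l$. So the component of $x_{N_l}$ in $E_l$ is $(c_l,0)$. During $[N_l,N_l')$ this component obeys (3.4). Therefore $\|x_{N_l'}\|\ge8l$ for every $l$. □

## 4 General split equality optimization problem and explicit convergence theorems

Problem (II) is problem (I) with $U_i=\partial h_i$ and $K_i=\partial g_i$, so that $J_i=(\operatorname{prox}_{\mu_ih_i},\operatorname{prox}_{\mu_ig_i})$. Normal cones are the subdifferentials of indicator functions. Theorems 3.2 and 3.6(b) therefore give the following result.

**Theorem 4.1** *Let (GSEOP) have a nonempty solution set $\Omega$, and let $f$ be a contraction. Assume (S1)–(S3) and conditions (i)–(iii) of Theorem 3.2. Then (1.2) converges strongly to $w^*=P_\Omega f(w^*)$. Under (S4), no number larger than $L^*$ can replace it in (iii) for all schedules equivalent to the given one.*

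We now compute $L^*$ in two situations. In the corollaries, *convergence holds* means that the conclusion of Theorem 3.2 holds for every consistent instance of (I)–(III) with the stated bound on $\|G\|^2$, every contraction $f$, and all coefficients satisfying (i) and (ii).

**Corollary 4.2** *Let a schedule have $\theta_n=\theta$, $m_n=m$ and $v_n=v$ for all $n$. Then a number $L\ge0$ satisfies $L<L^*$ if and only if (1.5) holds. In particular, convergence holds when $L=\|G\|^2$ satisfies (1.5).*

*Proof* For $u\in\mathcal D_N$ we have $2\sum u_n(u_{n+1}-u_n)=-\sum(u_{n+1}-u_n)^2$. Hence

$$\mathcal E_s(u)=\Bigl(\frac2\theta-1-sm\Bigr)\sum_n(u_{n+1}-u_n)^2+\theta s\Bigl(2m-\frac{sv}2\Bigr)\sum_nu_n^2 .$$

On every $\mathcal D_N\setminus\{0\}$, the ratio of the first sum to the second has infimum $0$ and supremum $4$. Long constant blocks and long alternating blocks approach these values. Thus $s>0$ is admissible exactly when

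$$sv\le4m\qquad\text{and}\qquad\theta^2vs^2\le4(2-\theta)(2-\theta ms).$$

The assertion follows. □

For example, take $\gamma_{n,i}=2^{-i-1}$ and $\lambda_{n,i}=i$ for $i\ge1$. Then $\theta=1/2$ and $m=v=2$, so $L^*=2\sqrt{15}-6>1.74$, although the steps are unbounded.

The next result shows that the variance restriction is needed even for projections in the plane, without any redistribution of weights.

**Proposition 4.3** *Let a schedule $(\gamma_i,\lambda_i)$ be independent of $n$, and suppose that $vL>4m$ or $\theta mL\ge2$. Then there are a (GSEOP) given by indicator functions of subspaces of $\mathbb R^2$, with $\|G\|^2=L$, and a starting point such that (1.2) with $f=0$ is unbounded for all coefficients satisfying (i), (ii) and $\beta_n\le1$.*

*Proof* We use (3.8) with $2A^*A=D=\operatorname{diag}(0,L)$. If $\theta mL\ge2$, take $S_i=I$ and $x_0=(0,1)$. Then $\|x_{n+1}\|\ge(1+\beta_n)\|x_n\|$, so $\{x_n\}$ is unbounded.

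Suppose that $vL>4m$. Put $p_i=\gamma_i/\theta$, $b_i=1-\lambda_iL$ and $\eta_0=1+mL$. For $\eta\in[\eta_0,\eta_0+1]$ and small $\delta>0$, let

$$\varphi(\eta)=\sum_ip_i\Bigl(\sqrt{1+\delta^2(b_i^2-\eta^2)}-1\Bigr).$$

By dominated convergence, $\varphi$ is continuous, and as $\delta\to0$,

$$\varphi(\eta_0)=\tfrac12\delta^2(vL^2-4mL)+o(\delta^2),\qquad \varphi(\eta_0+1)\to0.$$

Fix $\delta$ with $\varphi(\eta_0)>0$ and $\varphi(\eta_0+1)<1$. By the intermediate value theorem, there is $\eta$ with $\varphi(\eta)=\eta-\eta_0>0$.

Let $S_i$ be the projection onto the line spanned by the midpoint of $(1,\delta b_i)$ and $\bigl(\sqrt{1+\delta^2(b_i^2-\eta^2)},\delta\eta\bigr)$. As in Lemma 3.5, the matrix $(1-\theta)I+\sum_i\gamma_iS_i(I-\lambda_iD)$ maps $x_0=(1,\delta)$ to

$$\Bigl(1+\tfrac\theta2\varphi(\eta),\ \delta\bigl(1+\tfrac\theta2(\eta-\eta_0)\bigr)\Bigr)=\varrho x_0,\qquad\varrho>1 .$$

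Thus $x_{n+1}=(\varrho-\beta_n)x_n$. Since $\beta_n\to0$, the sequence is unbounded. □

For $0\le a\le b$, $b>0$ and $0<\theta\le1$, define

$$\Lambda(a,b,\theta)=\begin{cases}\dfrac2{\theta b},&\text{if } 1-\theta\le\sqrt{a/b},\\[3mm]\dfrac{2(2-\theta)}{a+b-2(1-\theta)\sqrt{ab}},&\text{if } 1-\theta>\sqrt{a/b}.\end{cases}$$

**Corollary 4.4** *Every schedule with $\theta_n\le\theta\le 1$ and $a\le\lambda_{n,i}\le b$ has $L^*\ge\Lambda(a,b,\theta)$. Hence convergence holds when $\|G\|^2<\Lambda(a,b,\theta)$. If $a>0$, some such schedule has $L^*=\Lambda(a,b,\theta)$, and this constant cannot be increased for any of the problems (I)–(III) with countably many operators.*

*Proof* Put

$$\kappa=\min\{(1-\theta)b,\sqrt{ab}\},\qquad q(\lambda)=(\lambda-\kappa)^2+2\theta\kappa\lambda,\qquad s=\frac{2(2-\theta)b}{q(b)}.$$

Substituting the two possible values of $\kappa$ shows that $s=\Lambda(a,b,\theta)$. For $\lambda\in[a,b]$,

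$$q(\lambda)-\frac{q(b)}b\lambda=(\lambda-b)\Bigl(\lambda-\frac{\kappa^2}b\Bigr)\le0 .$$

With $E=2-\theta(1+\kappa s)$, this is equivalent to

$$s(\lambda-\kappa)^2\le2\lambda E. \tag{4.1}$$

In particular $0\le E\le2$. Averaging (4.1) over row $n$ gives $s(m_n-\kappa)^2+sv_n\le2m_nE$. Hence

$$sv_n\le4m_n\qquad\text{and}\qquad s(m_n-\kappa)^2\le E\bigl(2m_n-\tfrac12sv_n\bigr).$$

It follows that

$$F_n(s;u,d)-\kappa s(2ud+\theta_nd^2)\ge Ed^2+2s(m_n-\kappa)ud+s\bigl(2m_n-\tfrac12sv_n\bigr)u^2\ge0. \tag{4.2}$$

For $u\in\mathcal D_0$, the terms $\theta_n\bigl(2u_nu_n'+\theta_n(u_n')^2\bigr)=u_{n+1}^2-u_n^2$ sum to zero. So $s$ is admissible, and $L^*\ge s$.

Now let $a>0$. If $1-\theta\le\sqrt{a/b}$, a schedule with $\theta_n=\theta$ and $\lambda_{n,i}=b$ has $L^*=s$, by Corollary 4.2.

Otherwise $a<b$ and $\kappa=\sqrt{ab}$. Then (4.1) is an equality at both $a$ and $b$, and $E=s(\sqrt b-\sqrt a)^2/2$. Consider a row with $\theta_n=\theta$ in which all steps equal $\lambda\in\{a,b\}$. For this row the left side of (4.2) is a perfect square, and it vanishes when $u+\theta d=r_\lambda u$, where

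$$r_a=1+\frac{2\theta\sqrt a}{\sqrt b-\sqrt a}>1,\qquad r_b=1-\frac{2\theta\sqrt b}{\sqrt b-\sqrt a}\in(-1,1).$$

Take fixed positive weights with sum $\theta$. For $l=1,2,\dots$ in turn, use $l$ rows with step $a$ followed by $l$ rows with step $b$. Let $n_l$ be the first row with step $b$ in the $l$th pair of blocks. Define

$$u^{(l)}_{n_l+j}=r_a^{\,j}\quad(-l<j\le0),\qquad u^{(l)}_{n_l+j}=r_b^{\,j}\quad(0<j<l),$$

and let $u^{(l)}$ vanish elsewhere. After the telescoping terms are subtracted, only the two boundary rows contribute to $\mathcal E_s(u^{(l)})$. Hence $\mathcal E_s(u^{(l)})\to0$, whereas $\|u^{(l)}\|_*^2\ge\theta$. For any $t>s$, Lemma 2.3 gives $\mathcal E_t(u^{(l)})<0$ for all large $l$. The supports move to infinity, so $t$ is not admissible. Thus $L^*=s$.

Both extremal schedules have bounded steps, so Theorem 3.6(b) applies to them. It preserves $\theta_n$ and the step values, which proves the last assertion. □

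For $a=0$, the bound in Corollary 4.4 is $(4-2\theta)/b$, the range of [10, 11]. It is strictly larger whenever $a>0$ and $\theta<1$, because then $q(b)<b$.

**Corollary 4.5** *Let a schedule satisfy $\theta_n\to0$ and $a\le\lambda_{n,i}\le b$. Then convergence holds whenever*

$$(\sqrt b-\sqrt a)\,\|G\|<2 .$$

*In particular, if all steps are equal to one number $\lambda>0$, convergence holds for all bounded linear $A$ and $B$.*

*Proof* The value $L^*$ does not depend on finitely many rows. So $L^*\ge\Lambda(a,b,\theta)$ for every $\theta\in(0,1]$. As $\theta\to0$, this bound tends to $4/(\sqrt b-\sqrt a)^2$, read as $\infty$ when $a=b$. □

**Remark 4.6** The convergence results apply to the split equality feasibility problem (1.1), with the single mapping $J=(P_C,P_Q)$. They apply to split equality equilibrium problems, with $S_i$ and $T_i$ the firmly nonexpansive resolvents of the bifunctions. Taking $H_3=H_2$ and $B=I$ covers split optimization problems. For a single pair of mappings $v_n=0$, and $\mathcal E_s$ is affine in $s$. We do not claim that (1.4) is necessary within these narrower classes.
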